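# Splitting Conjugate Gradients into Blocks Costs a Logarithm: Worst-Case Analysis of the Block Majorize-Minimize Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much memory accelerates the block majorize-minimize subspace algorithm of Chouzenoux and Fest. On a quadratic with uncoupled blocks of condition number at most $\kappa$, this algorithm runs conjugate gradients in each block, and reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. We show that any fixed coupling level, however weak, changes this order. When each block keeps all its past gradients, the worst-case number of iterations is exactly of order $\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)$. The upper bound covers strongly convex non-quadratic functions and quasi-cyclic block orders. The lower bound is attained by quadratics with two blocks and exact majorants. With a memory of length $m$, order $(\kappa/m)\log(1/\varepsilon)$ iterations can be necessary, so the block memory gradient method is not accelerated.

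**Keywords** Block alternating method, majorization-minimization, conjugate gradient, worst-case complexity, Toeplitz operator.

## 1 Introduction

We are interested in the number of iterations needed to solve

$$\text{minimize}_{x\in\mathbb R^N}\ F(x) \tag{1}$$

with the Block Majorize-Minimize Subspace (B2MS) algorithm of Chouzenoux and Fest [1]. Each iteration selects a block of variables and minimizes a quadratic majorant of $F$ over a subspace, typically built from the history of that block. This extends the majorize-minimize (MM) subspace method of [2]. Convergence of the iterates under the Kurdyka-Łojasiewicz inequality is proved in [1], whose conclusion interprets the memory gradient version as a block alternating conjugate gradient (CG) method. The rates given there are the same for all admissible subspaces. Does a block alternating CG method keep the speed of CG?

Earlier work does not decide this question. For one block, the worst-case guarantee of [3] is that of a gradient method, with a cost proportional to the condition number $\kappa$. The $\sqrt\kappa$ rate of CG [4] and its convex counterpart extend to methods that minimize $F$ itself over a subspace, in all variables jointly, either exactly or to a controlled tolerance [5,6,7,8]. In particular, Kuruzov, Dorofeev and Gasnikov [7] show that a window of order $\sqrt\kappa$ gradients and steps is then enough for acceleration, while a shorter window $m$ can cost $\kappa/m$ on non-quadratic functions. A single MM step in a single block does not provide the orthogonality behind these upper bounds. Other methods use an inner Krylov loop at each iteration [9,10].

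There are also reasons to expect a negative answer. CG started with a wrong direction loses finite termination [11,12], and a varying preconditioner can reduce it to steepest descent even with unlimited memory [13]. In B2MS, the subproblem of each block changes between any two visits.

In this letter, we determine the worst-case order for unlimited memory. For every fixed positive coupling level, it is

$$\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon).$$

Acceleration thus survives block alternation, but a logarithm is lost. To our knowledge, both the upper and the lower bound are new. The logarithm comes from a triangular truncation, as in the Rademacher-Menshov theorem [14,15]. Truncation has been used for cyclic coordinate descent to obtain a logarithm of the number of blocks [16]. Here it acts on time, and two blocks suffice.

Section 2 describes the scheme and our assumptions. Section 3 collects the lemmas. Section 4 proves the two bounds, then treats short memories.

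## 2 Block MM subspace algorithm with memory

### 2.1 Notation

For $A$ symmetric positive definite (SPD), $\|x\|_A^2=\langle x,Ax\rangle$. We set $\operatorname{cond}M=\|M\|\|M^{-1}\|$. Vectors indexed by a block $S\subset\{1,\dots,N\}$ are extended by zero, and $\nabla^{(S)}F$ is the partial gradient.

The lower bound uses *symbols*, that is, functions $f=\sum_{i\in\mathbb Z}f[i]z^i$ on the unit circle with real coefficients and $\|f\|_1=\sum_i|f[i]|<\infty$. We write $\bar f(z)=f(1/z)$ and $f_+=\sum_{i\ge1}f[i]z^i$. A symbol is *analytic* if it has no negative powers, and *strictly analytic* if $f=f_+$.

On $\ell^2(\mathbb N)$, with basis $(e_i)_{i\ge0}$, the Toeplitz and Hankel operators $T(f)=(f[i-k])_{i,k}$ and $H(f)=(f[i+k+1])_{i,k}$ satisfy the classical identity [17]

$$T(f)T(g)=T(fg)-H(f)H(\bar g). \tag{2}$$

We denote by $\|M\|_{\rm abs}$ the operator norm of $(|M_{ik}|)_{i,k}$. This is a Banach algebra norm. It dominates $\|M\|$, does not increase when entries are set to zero, and is at most $\|f\|_1$ for $T(f)$ and $H(f)$. A *triangular factorization* is an identity $M=LU$ with $L,L^{-1}$ bounded lower triangular and $U,U^{-1}$ bounded upper triangular.

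### 2.2 B2MS scheme

Iteration $k$ selects a block $S_k$ and computes $g_k=\nabla^{(S_k)}F(x_k)$. It uses an SPD matrix $M_k$ such that $F(x_k+d)\le F(x_k)+\langle g_k,d\rangle+\frac12\|d\|_{M_k}^2$ for all $d$ supported on $S_k$. The update is

$$d_k=\underset{d\in V_k}{\arg\min}\ \langle g_k,d\rangle+\tfrac12\|d\|^2_{M_k},\qquad x_{k+1}=x_k+d_k. \tag{3}$$

Let $k=k_0>k_1>\cdots$ list the visits to block $S_k$ so far. For a memory length $1\le m\le\infty$, we take

$$V_k=\operatorname{span}\{g_{k_0},\dots,g_{k_{m-1}},\,d_{k_1},\dots,d_{k_m}\}, \tag{4}$$

omitting vectors that do not exist yet. The choice $m=1$ is the memory gradient subspace. For $m=\infty$, which we call *full memory*, $V_k$ is the span of all gradients computed in the block.

The step is characterized by

$$d_k\in V_k,\qquad r_k:=g_k+M_kd_k\perp V_k. \tag{5}$$

Hence $F(x_k)-F(x_{k+1})\ge\frac12\|d_k\|_{M_k}^2$, with equality when the majorant is exact.

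### 2.3 Assumptions

**Assumption 1.** The blocks form a partition, and any $K$ consecutive iterations visit all of them.

**Assumption 2.** There is a block diagonal SPD matrix $A$, whose blocks $A^{(S)}$ have condition number at most $\kappa$, where $\kappa\ge3$, and there are $0<\sigma\le\beta$, such that $F$ is $\mathcal C^2$ with $\sigma A\preceq\nabla^2F\preceq\beta A$ on an open convex set containing the iterates. We denote by $F^*$ the infimum of $F$ on this set.

**Assumption 3.** For all $k$, $(1-\frac12\kappa^{-1/4})A^{(S_k)}\preceq M_k\preceq(1+\frac12\kappa^{-1/4})A^{(S_k)}$.

Assumption 1 is the quasi-cyclic rule of [1] for disjoint blocks. Assumption 3 allows any constant majorant matrices, taken as the blocks of $A$. In the non-convex setting of [1], Assumptions 2 and 3 hold for the tail of the sequence whenever $F$ is $\mathcal C^2$ near the limit, its Hessian there is SPD, and the majorant matrices depend continuously on the point.

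Our lower bounds use the class $\mathcal Q(\kappa,\gamma)$, $0\le\gamma<1$, of two-block quadratics in any finite dimension,

$$F(u,v)=\tfrac12\|u\|_{A_1}^2+\langle u,Bv\rangle+\tfrac12\|v\|_{A_2}^2,\qquad \operatorname{cond}A_i\le\kappa,\quad\|A_1^{-1/2}BA_2^{-1/2}\|\le\gamma. \tag{6}$$

On this class, B2MS alternates between $u$ and $v$, starting with $u$, and uses the exact majorants $A_1,A_2$. Assumptions 1-3 hold with $K=2$, $\sigma=1-\gamma$, $\beta=1+\gamma$ and $F^*=0$. For $\gamma=0$ and any $m$, the scheme consists of two independent CG runs.

## 3 Technical lemmas

The first two lemmas serve the upper bound, and the other three serve the lower bound. In Lemmas 1 and 2, $c$ denotes constants depending only on $(\sigma,\beta,K)$.

**Lemma 1** *Under Assumptions 1-3, if $0\le j-i\le\max(m,K)$, then*

$$\|x_j-x_i\|_A^2\le c\,\big(F(x_i)-F(x_j)\big). \tag{7}$$

*Proof.* Set $\Delta=F(x_i)-F(x_j)$, so that $\sum_{i\le k<j}\|d_k\|_A^2\le4\Delta$. If $j-i\le K$, the Cauchy-Schwarz inequality gives (7) with $c=4K$.

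Otherwise, fix a block $S$ and let $k\ge j-K$ be its last visit before $j$. The $S$-component of $x_j-x_i$ lies in $V_k$, so it is orthogonal to $r_k$. Moreover,

$$\|\nabla^{(S)}F(x_j)-r_k\|_{A^{-1}}\le\beta\|x_j-x_k\|_A+\tfrac32\|d_k\|_A\le(2\beta\sqrt K+3)\sqrt\Delta.$$

Summing over the at most $K$ blocks gives $\langle\nabla F(x_j),x_j-x_i\rangle\le c\sqrt\Delta\|x_j-x_i\|_A$. By strong convexity,

$$\tfrac\sigma2\|x_j-x_i\|_A^2\le\Delta+c\sqrt\Delta\,\|x_j-x_i\|_A,$$

and (7) follows. □

**Lemma 2** *Under Assumptions 1-3, if $K\le n\le\max(m,K)$, then for all $i$,*

$$F(x_i)-F^*\le c\Big(1+\frac{\kappa\log^2(2n)}{n^2}\Big)\big(F(x_i)-F(x_{i+n})\big). \tag{8}$$

*Proof.* Set $\Delta=F(x_i)-F(x_{i+n})$ and $\ell=\lfloor n/K\rfloor\le m$. Fix a block $S$, and let $k_1<\dots<k_\ell$ be its first $\ell$ visits in $[i,i+n)$. Put $\xi=A^{-1}\nabla^{(S)}F(x_i)$. Let $P_l$ be the Euclidean projector onto $\operatorname{span}\{g_{k_1},\dots,g_{k_l}\}\subset V_{k_l}$, with $P_0=0$.

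By (5), $\langle g_{k_l},\xi\rangle=\langle g_{k_l},P_l\xi\rangle=-\langle M_{k_l}d_{k_l},P_l\xi\rangle$. By Lemma 1, $g_{k_l}$ is within $c\sqrt\Delta$ of $A\xi$ in the norm $\|\cdot\|_{A^{-1}}$. Therefore

$$\ell\|\xi\|_A^2\le c\,\ell\sqrt\Delta\|\xi\|_A-\sum_{l=1}^\ell\langle M_{k_l}d_{k_l},P_l\xi\rangle. \tag{9}$$

Since $\|P_l\xi\|_A\le\sqrt\kappa\|\xi\|_A$, replacing each $M_{k_l}$ by $A$ changes the sum by at most

$$\kappa^{1/4}\sqrt{\ell\Delta}\,\|\xi\|_A\le(\ell+\sqrt\kappa)\sqrt\Delta\,\|\xi\|_A.$$

The sum becomes $\sum_{j\le l}\langle Ad_{k_l},\xi_j\rangle$, where the vectors $\xi_j=(P_j-P_{j-1})\xi$ are mutually orthogonal.

For $j<l$, a unique dyadic interval has $j$ in its left half and $l$ in its right half. Group the pairs by the length of this interval, and treat the diagonal as one more group. We obtain at most $1+\lceil\log_2\ell\rceil$ families of rectangles $I\times I'$. Within a family, the intervals $I$ are disjoint, and so are the intervals $I'$.

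Each $\sum_{l\in I'}d_{k_l}$ is the $S$-component of a displacement of the iterates. Lemma 1 and orthogonality thus give, for each family,

$$\sum_{I'}\Big\|\sum_{l\in I'}d_{k_l}\Big\|_A^2\le c\Delta,\qquad\sum_I\Big\|\sum_{j\in I}\xi_j\Big\|_A^2\le\kappa\|\xi\|_A^2.$$

Each family contributes at most $c\sqrt{\kappa\Delta}\|\xi\|_A$ in absolute value, so (9) yields

$$\|\nabla^{(S)}F(x_i)\|_{A^{-1}}=\|\xi\|_A\le c\sqrt\Delta\,\big(1+\sqrt\kappa\log(2\ell)/\ell\big).$$

We conclude by summing squares over the blocks, since $\ell\ge n/(2K)$ and $F(x_i)-F^*\le\|\nabla F(x_i)\|^2_{A^{-1}}/(2\sigma)$. □

**Lemma 3** *If $\|E\|_{\rm abs}\le1/4$, then $I+E$ has a triangular factorization $LU$ with $\operatorname{cond}L\le2$.*

*Proof.* Let $\Pi$ keep the strictly lower triangular part of a matrix. The contraction $X\mapsto I-\Pi(XE)$ has a fixed point, which is lower triangular and satisfies $\|X-I\|_{\rm abs}\le1/3$. Then $U=X(I+E)=I+XE-\Pi(XE)$ is upper triangular, with $\|U-I\|_{\rm abs}\le1/3$. Both $X$ and $U$ are inverted by Neumann series. Take $L=X^{-1}$. □

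**Lemma 4** *Let $\rho,\gamma\in(0,1)$ and $\zeta=1-\rho z$. Let $w_1,w_2,y$ be symbols with $w_1,w_2>0$ and $|y|^2\le\gamma^2w_1w_2$ on the circle. Set*

$$\psi_1=\frac{w_1+y}{\zeta},\qquad\psi_2=\frac{w_2+\rho z\bar y}{\zeta}. \tag{10}$$

*Suppose that, for $i=1,2$, the symbol $\psi_i-w_i$ is strictly analytic, and $T(\psi_i)$ has a triangular factorization $L_iU_i$ with $(\operatorname{cond}L_i)^2\max w_i/\min w_i\le\kappa$. Then, for every $n$, there are $F\in\mathcal Q(\kappa,\gamma)$ and $x_0\ne0$ such that B2MS with full memory satisfies $F(x_{2t})=\rho^{2t}F(x_0)$ for $0\le t\le n$.*

*Proof.* First define (6) on $\ell^2\times\ell^2$ by

$$A_i=L_i^{-1}T(w_i)L_i^{-\top},\qquad B=L_1^{-1}T(y)L_2^{-\top}.$$

The condition numbers are at most $\kappa$. The coupling is at most $\gamma$, by the Cauchy-Schwarz inequality on the circle. Put

$$\xi_t=\sum_{j\ge t}\rho^je_j=\rho^tT(1/\zeta)e_t,\qquad u_t=L_1^\top\xi_t,\qquad v_t=L_2^\top\xi_t.$$

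By (2) and (10), the gradients along this sequence are

$$A_1u_t+Bv_t=\rho^tU_1e_t,\qquad B^\top u_{t+1}+A_2v_t=\rho^tU_2e_t.$$

In each block, the first $t+1$ gradients therefore span $\mathcal E_t=\operatorname{span}\{e_0,\dots,e_t\}$. The step $-\rho^tL_i^\top e_t$ belongs to $\mathcal E_t$. The residual $\rho^tL_i^{-1}T(\psi_i-w_i)e_t$ is orthogonal to $\mathcal E_t$, because $T(\psi_i-w_i)$ is strictly lower triangular. By (5), $x_{2t}=(u_t,v_t)$ is the B2MS trajectory.

Cycle $t$ decreases $F$ by $\frac12\rho^{2t}(w_1[0]+w_2[0])$, and $F(x_{2t})\to0$. Hence $F(x_{2t})=\rho^{2t}F(x_0)$.

Finally, restrict $F$ to $(\mathcal E_n+\mathbb Ru_0)\times(\mathcal E_n+\mathbb Rv_0)$. This preserves the bounds in (6), and the iterates and gradients of the first $n$ cycles. □

For the last lemma, let $\tau_j=16^j$ and $z_j=\tau_j/(1+\tau_j)$ for $j\ge1$, and define

$$b_j(z)=\frac1{1+\tau_j(1-z)}=\sum_{i\ge0}(1-z_j)z_j^{\,i}z^i,\qquad\Omega=\{1-te^{\mathrm i\vartheta}:t\ge0,\ |\vartheta|\le2\pi/3\}.$$

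The sector $\Omega$ contains the closed unit disk.

**Lemma 5**

*(i) We have $\|b_j\|_1=1$ and $1-b_j=\tau_j(1-z)b_j$. For every analytic symbol $g$, the symbol $(g-g(z_j))\bar b_j$ is strictly analytic.*

*(ii) Let $z\in\Omega$ and $\rho\in(0,1)$. A nonnegative combination of $1$, $1/(1-\rho z)$ and the $b_j(z)$ has modulus at least half the sum of the moduli of its terms. Moreover,*

$$|b_j(z)|\le\frac2{1+\tau_j|1-z|},\qquad\sum_j|b_{j+1}(z)-b_j(z)|\le4,\qquad\sum_j|\operatorname{Im}b_j(z)|\le5.$$

*(iii) Let $g,h$ be real rational functions bounded by $1$ on $\Omega$, and let $f=\sum_jc_jb_j$ be a finite sum with $c_j\in[-1,1]$. Then $\|H(h)H(f)T(\bar g)\|_{\rm abs}$ is bounded by an absolute constant.*

*Proof.* (i) The first two claims are immediate. For $k\ge0$, the coefficient of $z^{-k}$ in $g\bar b_j$ is $\sum_lg[l](1-z_j)z_j^{k+l}=g(z_j)b_j[k]$.

(ii) All the terms have argument between $0$ and $-\arg(1-z)$. Projecting onto the bisector proves the first claim. The same argument applied to $1+\tau_j(1-z)$ bounds $|b_j|$. With $t=|1-z|$, it follows that

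$$|b_{j+1}-b_j|\le\frac4{1+\tau_jt}-\frac4{1+\tau_{j+1}t},\qquad|\operatorname{Im}b_j|\le\min(|b_j|,|1-b_j|)\le2\min\Big(\frac1{\tau_jt},\tau_jt\Big).$$

Summation gives the last two claims.

(iii) Let $q$ be rational with $|q|\le(1+\tau|1-z|)^{-1}$ on $\Omega$. On $\partial\Omega$ we have $|z|\ge1+|1-z|/2$. Cauchy's formula along $\partial\Omega$ gives, if $\tau>0$ or $i\ge1$,

$$|q[i]|\le\frac1\pi\int_0^\infty\frac{dt}{(1+\tau t)(1+t/2)^{i+1}}. \tag{11}$$

Taking $\tau=0$ gives $|h[i]|\le2/(\pi i)$, so $\|H(h)\|_{\rm abs}\le2$ by Hilbert's inequality.

Next use $1+\tau t\ge\max\{(\tau t)^{1/4},(\tau t)^{3/4}\}$ in (11). The $i$-th coefficients of $b_j$ and $gb_j$ are then $O(\tau_j^{-1/2}\chi_{ij})$, where

$$\chi_{ij}=\frac{\nu_{ij}}{\sqrt{i+1}},\qquad\nu_{ij}=\min\Big(\frac{i+1}{\tau_j},\frac{\tau_j}{i+1}\Big)^{1/4}.$$

The sums $\sum_j\nu_{ij}$ and $\sum_i\nu_{ij}/(i+1)$ are uniformly bounded, so $\|\chi\|=O(1)$ by Cauchy-Schwarz.

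Identify analytic symbols with their coefficient columns. Then $H(b_j)=\tau_jb_jb_j^\top$, so $H(f)T(\bar g)=\sum_jc_j\tau_jb_j(gb_j)^\top$. This matrix is dominated entrywise by a constant multiple of $\chi\chi^\top$. □

The dyadic splitting in Lemma 2 is that of Rademacher and Menshov [14]. Lemma 3 is the standard factorization in a decomposing algebra [18]. Lemma 4 builds a matrix from a prescribed trajectory, an approach familiar for Krylov methods [19].

## 4 Worst-case behaviour

We first prove the accelerated upper bound. We then show that its logarithm cannot be removed, and finally turn to short memories.

### 4.1 Accelerated convergence

**Theorem 1** *Under Assumptions 1-3, there is $c=c(\sigma,\beta,K)$ such that, for every $\varepsilon\in(0,1/2]$, we have $F(x_k)-F^*\le\varepsilon(F(x_0)-F^*)$ as soon as*

$$k\ge c\Big(\sqrt\kappa\log\kappa+\frac{\kappa\log^2(2m)}m\Big)\log\frac1\varepsilon. \tag{12}$$

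*The second term is absent for $m=\infty$.*

*Proof.* Apply Lemma 2 with $n=\min\{\max(m,K),K\lceil\sqrt\kappa\log\kappa\rceil\}$, and let $\Theta\ge1$ be the factor multiplying $F(x_i)-F(x_{i+n})$ in (8). Every $n$ iterations multiply the gap by at most $e^{-1/\Theta}$. Thus $n\lceil\Theta\log(1/\varepsilon)\rceil$ iterations suffice, which gives (12). □

The proof only requires $V_k$ to contain the space (4). It therefore covers larger subspaces, and the tails of the non-convex runs described in Section 2.3.

### 4.2 Necessity of the logarithm

**Theorem 2** *For every $\gamma\in(0,1)$, there are $c_\gamma,\kappa_\gamma>0$ with the following property. For each $\kappa\ge\kappa_\gamma$ there is $\rho\in[1/2,1)$ with*

$$1-\rho\le\frac{c_\gamma}{\sqrt\kappa\log\kappa}$$

*such that, for every $n$, B2MS with full memory satisfies $F(x_{2t})=\rho^{2t}F(x_0)$, $0\le t\le n$, for some $F\in\mathcal Q(\kappa,\gamma)$ and some $x_0\ne0$.*

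Without coupling, Lemma 4 would give $L_i=T(1/\zeta)$, whose condition number has order $1/(1-\rho)$. We must gain a factor $J$ of order $\log\frac1{1-\rho}$ in both blocks. In the first block, two symbols $\varphi$ and $f$ oscillate out of phase across $J$ groups of frequency scales. Their oscillations stay small, while their interaction $\Lambda$ grows like $J$. A third symbol $a$ assigns the lowest frequencies to the first block, which produces the gain in the second.

*Proof.* Set $\omega=\gamma^2/32$. We fix $\eta>0$ small in terms of $\gamma$, with $1/\eta$ an integer, and then let the integer $J$ be large. Constants in $O(\eta)$ are absolute. A number or symbol is *negligible* if its modulus or its norm $\|\cdot\|_1$ decays exponentially in $J$. We write $\simeq$ for equality up to a negligible term.

*Step 1: the symbols.* Let $\mathcal T=\{12J+1,\dots,12J+1/\eta\}$ and

$$\rho=1-1/\tau_{13J},\qquad\zeta=1-\rho z,\qquad\mu=1/\tau_{5J},\qquad s=1+2/J.$$

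Define

$$a=\mu+\eta\sum_{j\in\mathcal T}b_j,\qquad\varphi=1+\eta\sum_{i=1}^J(b_{4i-3}-b_{4i-1}),$$

$$f=\sum_jc_jb_j:=\eta\sum_{i=1}^J(b_{4i}-b_{4i-2})+\frac\eta2\sum_{j\in\mathcal T}b_j,$$

$$\Lambda=\frac\omega{\varphi(0)}+\eta\sum_{i=1}^J\Big(\frac1{\varphi(z_{4i})}-\frac1{\varphi(z_{4i-2})}\Big).$$

By Lemma 5(ii), $|\varphi-1|\le4\eta$ on $\Omega$. We have $1-b_k(z_j)\le16^{k-j}$ for $k<j$, and $b_k(z_j)\le2\cdot16^{j-k}$ for $k>j$. Summing over odd $k$ gives $|\varphi(z_{4i})-1|\le\eta/5$ and $|\varphi(z_{4i-2})-1-\eta|\le\eta/5$. Consequently,

$$\frac\eta2\le\frac1{\varphi(z_{4i})}-\frac1{\varphi(z_{4i-2})}\le2\eta,\qquad\frac{\eta^2J}2\le\Lambda\le J. \tag{13}$$

Now set

$$h_1=\Big(\varphi+\frac a{\Lambda\zeta}\Big)^{-1},\qquad p=\omega h_1(0)+\sum_jc_jh_1(z_j)b_j,\qquad\psi_1=\frac{\bar p}{h_1},$$

$$w_1=\omega+\bar f+f_+,\qquad y=\zeta\psi_1-w_1,\qquad w_2=s-w_1[0]-y_+-\overline{y_+},$$

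and define $\psi_2$ by (10). Both $w_1$ and $w_2$ are real on the circle.

By Lemma 5(i) with $g=1/h_1$, the nonpositive powers of $\psi_1$ sum to $\omega+\bar f$. Hence $\psi_1-w_1$ is strictly analytic. So is $\psi_2-w_2=\rho z(w_2+\bar y)/\zeta$, since $w_2+\bar y$ is analytic.

*Step 2: bounds on the sector.* We claim that

$$|h_1|\le4\quad\text{and}\quad|p|\ge\omega/4\qquad\text{on }\Omega. \tag{14}$$

If $|1-z|\ge1/\tau_{6J}$, then $|a-\mu|\le2\cdot16^{-J}\mu$. Lemma 5(ii), applied to $1+\mu/(\Lambda\zeta)$, gives $|1/h_1|\ge1/2-4\eta\ge1/4$. Otherwise $|\zeta|\le2/\tau_{6J}$ and $|a|\ge\mu/2$, so $|a/(\Lambda\zeta)|\ge16^J/(4J)$. The bound on $h_1$ holds in both cases.

At $z\in\{0,z_1,\dots,z_{4J}\}$ we have $a\le2\mu$ and $\zeta\ge1/(2\tau_{4J})$, so $h_1(z)\simeq1/\varphi(z)$. For $j\in\mathcal T$, the number $h_1(z_j)$ is positive and at most $\Lambda\zeta(z_j)/\mu$, hence negligible. In particular, $p(1)\simeq\Lambda$.

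By (13), $h_1(z_{4i})>h_1(z_{4i-2})$. Thus $p$ is the sum of $\omega h_1(0)$, a nonnegative combination of the $b_j$, and the term $\eta\sum_ih_1(z_{4i-2})(b_{4i}-b_{4i-2})$. Lemma 5(ii) gives $|p|\ge\omega h_1(0)/2-16\eta$, which proves (14).

*Step 3: the coupling.* Lemma 5(i) gives, for $j,k\le13J$,

$$\|\zeta b_j\|_1,\ \|\zeta\bar b_j\|_1\le\frac3{\tau_j},\qquad\|\zeta b_k\bar b_j\|_1\le\frac3{\tau_{\max(j,k)}}. \tag{15}$$

Similarly, $(1-z)a$, $\zeta a$ and $\zeta\bar a$ have norm at most $3\mu$.

For $j\le4J$ we get $\|a(1-\bar b_j)\|_1\le3\mu\tau_j\le3\cdot16^{-J}$. The coefficients of $p$ indexed by $\mathcal T$ are negligible, so $a\bar p\simeq p(1)a\simeq\Lambda a$. Expanding $\varphi\bar p$ and summing (15), we obtain

$$\zeta\psi_1\simeq a+\zeta\varphi\bar p,\qquad\|\zeta\varphi\bar p-\omega\zeta\|_1=O(\eta). \tag{16}$$

Since $a[0]$ and $f[0]$ are $O(\eta)$, it follows that

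$$\|y_+-(a-f-\omega\rho z)\|_1=O(\eta). \tag{17}$$

On the circle, let $\alpha=\operatorname{Re}a-\mu\in[0,1]$. Lemma 5(ii) gives $a=\alpha+O(\eta)$ and $f=\alpha/2+O(\eta)$ uniformly. Therefore, uniformly on the circle,

$$w_1=\omega+\alpha+O(\eta),\qquad y=-\omega z+O(\eta),\qquad w_2=1-\alpha+\omega(2\operatorname{Re}z-1)+O(\eta).$$

If $\operatorname{Re}z\ge3/4$, then $w_2\ge1-\alpha+\omega/2-O(\eta)$. Otherwise $\alpha$ is negligible and $w_2\ge1/2$. For small $\eta$, both cases give

$$\omega/4\le w_1,w_2\le2,\qquad w_1w_2\ge\omega/4,\qquad|y|^2\le4\omega^2\le\gamma^2w_1w_2. \tag{18}$$

*Step 4: the first block.* Since $H(\bar\psi_1)=H(f)$, identity (2) gives $T(h_1)T(\psi_1)=T(\bar p)-H(h_1)H(f)$. By (14), $h_1^{\pm1}$ and $p^{\pm1}$ are analytic symbols. Hence

$$T(\psi_1)=T(1/h_1)(I+E_1)T(\bar p),\qquad E_1=-H(h_1)H(f)T(1/\bar p).$$

Lemma 5(iii) and (14) give $\|E_1\|_{\rm abs}=O(\eta/\omega)\le1/4$. Factoring $I+E_1$ by Lemma 3 yields a triangular factorization of $T(\psi_1)$ with

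$$\operatorname{cond}L_1\le2\|h_1\|_\infty\|1/h_1\|_\infty\le16\,(1+\tau_{13J}/\Lambda). \tag{19}$$

*Step 5: the second block.* Let $h_2=\zeta/(s-a)$. Since $\|a\|_1=1+\mu$, the symbol $1/(s-a)$ is analytic with norm at most $J$. Thus

$$h_2=\frac\zeta s+\frac{\zeta a}{s(s-a)}\simeq\frac\zeta s.$$

From $y=\zeta(\psi_1-w_1)-\rho zw_1$ we get $y=y_+-\rho z\overline{f_+}$. Substituting into (10) gives the exact identity

$$\zeta\psi_1+\zeta\psi_2=s+(1-\rho^2)f_++\zeta\,\overline{(f_+-y_+)}.$$

Put $R=\overline{(f_+-y_+)}-\varphi\bar p$, so that $\|R\|_1=O(J^2)$. By (16), $\zeta\psi_2\simeq s-a+\zeta R$, and therefore $h_2\psi_2\simeq1+\zeta R/s$. By (15)-(17), $\|\zeta R+\omega\zeta\bar\zeta\|_1=O(\eta)$. Hence

$$\|h_2\psi_2-1\|_1\le4\omega+O(\eta).$$

Since $H(\bar\psi_2)=-H(y)$, identity (2) gives

$$T(h_2)T(\psi_2)=T(h_2\psi_2)+H(h_2)H(y)=:I+E_2.$$

As $\|y_+\|_1=O(J)$, the Hankel product equals $H(\zeta)H(y)/s$ up to a term negligible in $\|\cdot\|_{\rm abs}$. This matrix has a single nonzero row, of Euclidean norm at most $\|y_+\|_{L^2}$. On the circle $y_+=a/2-\omega z+O(\eta)$, and $\|a\|_{L^2}\le\mu+\tau_{12J}^{-1/2}$. So $\|y_+\|_{L^2}\le\omega+O(\eta)$, and

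$$\|E_2\|_{\rm abs}\le5\omega+O(\eta)\le1/4.$$

Furthermore, $|1-z|\le2|\zeta|$ on the circle, so

$$\Big|\frac1{h_2}\Big|=\Big|\frac{2/J-\mu}\zeta+\eta\sum_{j\in\mathcal T}\tau_jb_j\frac{1-z}\zeta\Big|\le\frac{2\tau_{13J}}J+2\tau_{12J+1/\eta}\le\frac{3\tau_{13J}}J.$$

With $\|h_2\|_\infty\le3$, Lemma 3 gives a triangular factorization of $T(\psi_2)$ such that

$$\operatorname{cond}L_2\le18\,\tau_{13J}/J. \tag{20}$$

*Step 6: conclusion.* By (13) and (18)-(20), Lemma 4 applies whenever $J$ is large and $\kappa\ge c(\tau_{13J}/J)^2$, where $c$ depends only on $\gamma$. Given a large $\kappa$, take the largest such $J$. Then $J$ has order $\log\kappa$, and $1/(1-\rho)=\tau_{13J}$ has order $\sqrt\kappa\log\kappa$. □

We can now state our main result. Let $\mathcal N(\kappa,\gamma,\varepsilon)$ be the least $k$ such that B2MS with full memory achieves $F(x_k)\le\varepsilon F(x_0)$ for all $F\in\mathcal Q(\kappa,\gamma)$ and all $x_0$.

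**Corollary 1** *Fix $\gamma\in(0,1)$. For $\kappa\ge\kappa_\gamma$ and $\varepsilon\in(0,1/2]$,*

$$\mathcal N(\kappa,\gamma,\varepsilon)=\Theta\big(\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)\big),$$

*with constants depending only on $\gamma$. In contrast, $\mathcal N(\kappa,0,\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$.*

*Proof.* The upper bound is Theorem 1. In Theorem 2, $\rho^{2t}\le\varepsilon$ forces $t\ge\log(1/\varepsilon)/(4(1-\rho))$. The last claim is the classical CG bound. □

The logarithm is caused by the splitting. Rescaling each block does not affect B2MS, and brings the condition number of the whole Hessian to at most $\kappa(1+\gamma)/(1-\gamma)$. Ordinary CG then solves the same instances in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

### 4.3 Short memory

**Theorem 3** *Let $\gamma\in(0,1)$, $1\le m<\infty$ and $\kappa>m+3$. There are $F\in\mathcal Q(\kappa,\gamma)$, in dimension at most $2m+6$, and $x_0$ such that B2MS with memory $m$ satisfies*

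$$F(x_{2t+2})=\Big(\frac{\kappa-m-3}{\kappa+m+3}\Big)^2F(x_{2t})>0\qquad\text{for all }t\ge1.$$

*Proof.* Let $\rho=(\kappa-m-3)/(\kappa+m+3)$ and $q=\lceil m/2\rceil$. Choose $\theta>0$ so small that $\delta:=\rho\theta\le\gamma^2$ and $(m+2)(\frac{1+\theta}{1-\theta})^2\le m+3$.

Let $\nu$ have density $|1-\rho z|^{-2}|1-\theta z|^{-2}$ with respect to the uniform probability on the circle. Its Gauss rule with $q+1$ nodes in the variable $\operatorname{Re}z$ has weights $\pi_l>0$ and nodes $\operatorname{Re}\xi_l$, with $|\xi_l|=1$. It is exact up to degree $2q+1\ge m+1$.

Set $\lambda_l=|1-\rho\xi_l|^2\le(1+\rho)^2$. Let $P$ be the Lagrange polynomial of node $l$, viewed as a trigonometric polynomial of degree $q$. The maximum of $P^2$ is at most $2q+1$ times its mean, so

$$\lambda_l=\frac{\int|1-\rho z|^2P^2\,d\nu}{\int P^2\,d\nu}\ge\Big(\frac{1-\theta}{1+\theta}\Big)^2\frac{1-\rho^2}{2q+1}\ge\frac{1-\rho^2}{m+3}.$$

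Hence $G=\operatorname{diag}(\lambda_l)$, acting on $\mathbb C^{q+1}=\mathbb R^{2q+2}$, has condition number at most $\kappa$. Take

$$F(u,v)=\tfrac12\|u\|_G^2+\tfrac12\big\|v-\sqrt{\delta/(1-\delta)}\,G^{1/2}u\big\|^2.$$

Here $A_1=G/(1-\delta)$, $A_2=I$, and the coupling is $\sqrt\delta\le\gamma$. Every visit minimizes exactly in $v$, after which the gradient in $u$ is $Gu$.

Let $u_t=(\sqrt{\pi_l/\lambda_l}\,(\rho\xi_l)^t)_l$ and $s_t=u_{t+1}-u_t$. Direct substitution gives

$$s_t=-Gu_t+\rho^2s_{t-1},\qquad Gu_t+A_1s_t=\frac{G(u_{t+1}-\delta u_t)}{1-\delta}.$$

Consider the inner products of the last vector with $Gu_{t-j}$, for $0\le j<m$, and with $s_{t-j}$, for $0\le j\le m$. They are multiples of the Gauss sums of

$$\operatorname{Re}\big[|1-\rho z|^2(1-\theta\bar z)z^{j+1}\big]\qquad\text{and}\qquad\operatorname{Re}\big[(1-\rho\bar z)(1-\theta\bar z)z^{j+1}\big].$$

Both have degree at most $m+1$. The sums therefore equal the circle means of $z^{j+1}/(1-\theta z)$ and $z^{j+1}/((1-\rho z)(1-\theta z))$, which vanish.

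Start from $u_0$. Since $B$ is invertible, we can choose $v_0$ so that the first gradient is $-(\|s_0\|_{A_1}^2/\|s_0\|^2)s_0$. The first step is then $s_0$. By induction, $s_t$ satisfies (5) at every later visit to the first block. Thus $F(x_{2t})=\frac12\rho^{2t}\sum_l\pi_l$ for $t\ge1$. □

As $\varepsilon\to0$, these instances need order $(\kappa/m)\log(1/\varepsilon)$ iterations when $\kappa\ge2(m+3)$. For $m\le\sqrt\kappa$, this matches Theorem 1 up to a factor $\log^2(2m)$. For $m=1$, the worst-case order is that of steepest descent.

Rotating trajectories go back to Crowder and Wolfe [11], and Gauss rules also appear in the analysis of windowed Anderson acceleration [20]. The order $\kappa/m$ was obtained in [7] for one block, where a non-quadratic objective is necessary. Theorem 3 shows that an arbitrarily weak coupling produces it on a quadratic.

## 5 Conclusion

With full memory, B2MS is accelerated, and its worst-case cost exceeds that of conjugate gradients by a factor of order exactly $\log\kappa$ at every fixed positive coupling level. With the memory gradient subspace, the acceleration is lost in the worst case.

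These are statements about orders of growth. The constants in Theorem 2 are not optimized, and its threshold $\kappa_\gamma$ is very large. The sharp dependence on $\gamma$, the exact logarithmic factor for finite memory, and the case of overlapping blocks remain open.
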